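# Limit Cycles and Prescribed Dynamics for String-Averaging Incremental Subgradients without Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The string-averaging incremental subgradient method handles constraints by subgradient projections. Under boundedness assumptions, and with no constraint qualification, its iterates are known to approach the optimal set. We show that their motion along that set can be prescribed. Given a Lipschitz map $\Phi$ of an $r$-simplex into its interior, we construct a convex problem in $\mathbb R^{r+2}$, with linear objective and no Slater point, whose optimal set is the simplex. On this problem the method performs Euler steps for $\dot u=\Phi(u)-u$, up to a vanishing error in the vector field. In particular, there is a semialgebraic problem in $\mathbb R^4$ on which the iterates accumulate at every point of a circle, for step-sizes of order $k^{-s}$ with $0<s\le 3/4$ and all starting points outside a thin cylinder. A problem built with the exponential function does the same for all $0<s\le1$. For Lipschitz problems with one bounded constraint set and a Hölder error bound of exponent $1/p$, $p>1$, we determine exactly which diminishing, non-summable step-size sequences guarantee convergence of the iterates. For nonincreasing sequences the condition is $\sum_k\lambda_k^{2p/(2p-1)}<\infty$.

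*Keywords:* convex optimization, incremental algorithms, subgradient projections, string-averaging algorithms, limit cycles, error bounds.

## 1. Introduction

Optimization models for inverse problems often include constraints, such as a bound on the total variation, onto which it is expensive to project. Helou and De Pierro [2] showed that one sweep of *subgradient projections* can replace the projection in an incremental subgradient method. De Oliveira, Helou and Costa [1] combined this idea with string averaging and applied it to tomography. We study their method for the problem

$$
x\in\arg\min f(x)\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n: h_i(x)\le0,\ i=1,\dots,t\},\tag{1}
$$

where:

**(i)** $f=P\sum_{\ell=1}^P\omega_\ell\sum_{i\in S_\ell}f_i$, the nonempty strings $S_1,\dots,S_P$ partition $\{1,\dots,m\}$, and the weights $\omega_\ell\ge0$ sum to one;

**(ii)** all $f_i$ and $h_i$ are convex and Lipschitz on $\mathbb R^n$;

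**(iii)** $X\ne\emptyset$, and at least one of the sets $\{h_i\le0\}$ is bounded.

We call such a problem *admissible*. A *schedule* is a sequence of step-sizes $\lambda_k>0$ with $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.

The main result of [1] shows that, for every schedule, the distance from the iterates $x^k$ to the optimal set $X^*$ tends to zero. It needs no constraint qualification. It does not say that $x^k$ converges. When the projection onto $X$ is exact, square-summable step-sizes give convergence to a single solution [3]. One might expect the same here, at least for semialgebraic data.

We show that this fails, and that the iterates can follow prescribed dynamics along $X^*$. Our examples are admissible problems with a linear objective and no Slater point. They can be built for any strings and weights.

* For every Lipschitz map $\Phi$ of a simplex into its interior, there is a problem whose optimal set is that simplex and on which the iterates follow $\dot u=\Phi(u)-u$ (Theorem 4.4). The problem does not depend on the schedule. The flow is followed for infinite time whenever an explicit series in the step-sizes diverges.
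* One choice of $\Phi$ gives a limit cycle in $\mathbb R^4$ with semialgebraic data (Corollary 4.5). It attracts all starting points outside a thin cylinder under the square-summable rule of order $k^{-0.51}$ used in [1].
* Under a Hölder error bound of exponent $1/p<1$, this example is a worst case for every schedule. We obtain a necessary and sufficient condition for a schedule to guarantee convergence (Corollary 4.6).
* Without an error bound, no prescribed schedule guarantees convergence (Proposition 5.2).

Earlier work gives sufficient conditions for related methods. Nedić [4] and Wang and Bertsekas [5] prove convergence of methods with random feasibility steps, using square-summable step-sizes and a linear error bound. For penalty and diagonal methods, convergence follows from the summability condition of Attouch and Czarnecki [6]; see also [7]. Boţ, Chenchene, Csetnek and Hulett [8] treat penalties with growth exponent $\rho\in(1,2]$ and obtain convergence for weights $k^{-s}$ with $1-1/\rho<s\le 1$. Our threshold has the same form with $\rho=2p$, and its sufficiency rests on the same kind of quasi-Fejér argument. Our main contribution is the construction, which also proves necessity.

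Several kinds of nonconvergence are known. The examples in [9, 10] have nonconvex objectives. Kong's example [11] is convex and semialgebraic, but it uses random batches and step-sizes that are not square-summable. The convex examples in [12, 13] concern other algorithms and are assembled from infinitely many oscillating pieces, a device that we borrow for Proposition 5.2. We know of no earlier example for subgradient methods with feasibility steps that is convex, semialgebraic and deterministic and has square-summable step-sizes.

The construction rests on one observation. The length of a subgradient projection depends on the slope of the constraint in a transversal direction, and along a hyperplane this slope can be any continuous function. We use it to give arbitrary positive weights to a fixed family of gradient fields. Writing a general field as such a combination goes back to Debreu [14], and Smale [15] embedded arbitrary dynamics on a simplex into competitive systems.

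Section 2 recalls the method. Section 3 gives the construction and Section 4 analyzes it. Section 5 applies the results to step-size rules and to the tomographic model of [1]. Section 6 contains final comments.

## 2. Preliminary theory

We write $\mathcal P_Y$ and $d_Y$ for the projection onto and the distance to a closed convex set $Y$. We put $[a]_+=\max\{a,0\}$, $f^*=\min_Xf$ and $h=\max_i[h_i]_+$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $k$.

The method of [1] is

$$
x^{k+1/2}=\mathcal O_f(\lambda_k,x^k),\qquad x^{k+1}=\mathcal V(x^{k+1/2}).\tag{2}
$$

To compute $\mathcal O_f(\lambda,x)$, each string starts at $x$ and takes a subgradient step with step-size $\lambda$ for each of its functions in turn. The end-points are then averaged with the weights $\omega_\ell$. The feasibility operator is

$$
\mathcal V=\mathcal S_{h_t}^{\nu_t}\circ\dots\circ\mathcal S_{h_1}^{\nu_1},\qquad
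\mathcal S_g^\nu(x)=x-\nu\frac{[g(x)]_+}{\|\xi\|^2}\,\xi,\quad \xi\in\partial g(x),
$$

with $\nu_i\in(0,2)$, and $\mathcal S^\nu_g(x)=x$ if $\xi=0$. Note that $\mathcal S^1_{d_Y}=\mathcal P_Y$.

We use two results from [1]. First, when the subgradients are bounded, [1, Lemma 4.2 and Proposition 4.3] give constants $\Gamma$ and $C$ such that, for $y\in X$,

$$
\|x^{k+1/2}-x^k\|\le\Gamma\lambda_k,\qquad
\|x^{k+1/2}-y\|^2\le\|x^k-y\|^2-\tfrac2P\lambda_k\big(f(x^k)-f(y)\big)+C\lambda_k^2.\tag{3}
$$

Second, [1, Corollary 4.5 and Remark 2.2] contain the following statement.

**Theorem 2.1** ([1]). *For an admissible problem and any schedule, if $\{d_X(x^k)\}$ is bounded, then $d_{X^*}(x^k)\to0$ and $f(x^k)\to f^*$.*

The next standard estimate shows that its hypothesis always holds.

**Lemma 2.2.** *For an admissible problem there is $c>0$ such that*

$$
\|\mathcal V(x)-y\|^2\le\|x-y\|^2-c\,h(x)^2\qquad(x\in\mathbb R^n,\ y\in X).\tag{4}
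$$

*For every schedule the iterates are bounded, so Theorem 2.1 applies.*

*Proof.* Let $x_0=x$ and $x_i=\mathcal S_{h_i}^{\nu_i}(x_{i-1})$, and let $L$ be a Lipschitz constant of all $h_i$. The subgradient inequality and the definition of the step give

$$
\|x_i-y\|^2\le\|x_{i-1}-y\|^2-\Big(\frac2{\nu_i}-1\Big)\|x_i-x_{i-1}\|^2,\qquad
[h_i(x_{i-1})]_+\le\frac L{\nu_i}\|x_i-x_{i-1}\|.
$$

The second inequality also holds when the subgradient is zero, since then $h_i(x_{i-1})=\min h_i\le0$. By Lipschitz continuity, $h(x)\le C\sum_i\|x_i-x_{i-1}\|$. Summing the first inequality and using Cauchy–Schwarz proves (4).

Fix $y\in X$ and an open ball of radius $R$ about $y$ that contains $X$. The convex function $h$ vanishes at $y$ and is positive on the boundary sphere. Hence $h(x)\ge c\|x-y\|$ outside the ball. By (4), there is $\theta<1$ with $\|\mathcal V(x)-y\|\le R+\theta\|x-y\|$ for all $x$. Boundedness now follows from the first inequality in (3). ∎

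We say that a problem satisfies the *error bound* $(E_p)$ if

$$
d_X(x)^p\le C\,h(x)\qquad\text{whenever } d_X(x)\le1 .
$$

By continuity the bound then holds on every bounded set, with another constant. If the $h_i$ are semialgebraic, the Łojasiewicz inequality [16, Corollary 2.6.7] gives $(E_p)$ for some integer $p\ge2$.

Our criterion uses the following sequence, which depends only on $p$ and the schedule:

$$
\zeta_k=\min_{1\le N\le k+1}\Big\{N^{-1/(2p-2)}+\lambda_{k-N+1}+\dots+\lambda_k\Big\}\qquad(1<p<\infty).\tag{5}
$$

Clearly $\zeta_k\ge\lambda_k$ in this case. For $p=\infty$ we put $\zeta_k=1/\log(k+2)$.

## 3. Proposed construction

Fix $1<p\le\infty$, a simplex $\Delta\subset\mathbb R^r$ with vertices $a_0,\dots,a_r$, and a Lipschitz map $\Phi:\Delta\to\operatorname{int}\Delta$. In this section and in Lemma 4.1, constants depend only on $p$, $\Delta$ and $\Phi$.

Let $\mu_0(u),\dots,\mu_r(u)$ be the barycentric coordinates of $\Phi(u)$. They are Lipschitz, they are bounded below by a positive constant, and

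$$
W(u):=\Phi(u)-u=\sum_{j=0}^r\mu_j(u)(a_j-u).\tag{6}
$$

We will build one constraint for each vertex, which moves $u$ towards $a_j$ with weight $\mu_j(u)$.

Write points of $\mathbb R^{r+2}$ as $x=(y,w)$, where $y=(u,v)\in\mathbb R^r\times\mathbb R$. Put

$$
D=\Delta\times[-1,1],\qquad K=D\times\{0\},\qquad Q_j(u)=1+(\operatorname{diam}\Delta)^2-\|u-a_j\|^2 .
$$

Thus $Q_j\ge1$ on $\Delta$. For $v>0$ define the following functions.

| | $p<\infty$ | $p=\infty$ |
|---|---|---|
| $H_j$ | $v^pQ_j^{1-p}$ | $v\,e^{-Q_j/v}$ |
| $\chi$ | $v^{2p}$ | $e^{-1/v}$ |
| $\gamma_j$ | $2(p-1)v^pQ_j^{-p}$ | $2e^{-Q_j/v}$ |
| $\beta_j$ | $pQ_j/(2p-2)$ | $(v+Q_j)/2$ |
| $M_j$ | $2(p-1)Q_j^{1-2p}$ | $2v\,e^{-(2Q_j-1)/v}$ |

For $v\le0$ put $H_j=\chi=0$. Extend $M_j$ continuously to $D$, by the same formula if $p<\infty$ and by zero if $p=\infty$. Direct computation gives, for $v>0$,

$$
\nabla H_j=\gamma_j\cdot\big(u-a_j,\ \beta_j/v\big),\qquad H_j\gamma_j=\chi M_j.\tag{7}
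$$

Let $\alpha=2p-2$ if $p<\infty$, and $\alpha=1$ otherwise. Then

$$
0\le\chi'(v)\le Cv^{1+\alpha}\ \text{ on }[0,1],\qquad \|\nabla H_j\|^2\le CM_j\ \text{ on }D.\tag{8}
$$

For $p<\infty$ the second bound holds because $\nabla H_j$ is bounded and $M_j\ge c$. For $p=\infty$ it follows from $\|\nabla H_j\|^2/M_j\le Cv^{-3}e^{-1/v}$.

**Lemma 3.1.** *The function $H_j$ is convex and continuously differentiable on $D$. If $y=(u,v)\in D$ has $v>0$ and $y'\in D\setminus\{y\}$, then*

$$
H_j(y)>H_j(y')+\langle\nabla H_j(y'),y-y'\rangle.
$$

*Proof.* For $a>0$ let $\psi(a)=a^p$ if $p<\infty$, and $\psi(a)=ae^{-1/a}$ if $p=\infty$. For $a\le0$ let $\psi(a)=0$. This function is convex and $C^1$, and $\psi''>0$ on $(0,\infty)$. Its perspective $G(v,Q)=Q\psi(v/Q)$ is convex for $Q>0$. Moreover, $G$ is nonincreasing in $Q$, and strictly decreasing in $Q$ when $v>0$. Since $Q_j$ is concave, $H_j=G(v,Q_j(u))$ is convex and $C^1$.

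It is strictly convex where $v>0$. On segments where $u$ varies, this follows from the strict concavity of $Q_j$. On the other segments it follows from $\psi''>0$. Equality in the stated inequality would make $H_j$ affine on $[y',y]$, and a nondegenerate part of this segment lies in $\{v>0\}$. ∎

For small $\kappa>0$, the second bound in (8) shows that

$$
B_j=\Big(\frac{M_j}{\kappa\mu_j}-\|\nabla H_j\|^2\Big)^{1/2}
$$

is real and continuous on $D$. We extend $H_j$ to the whole space so that its slope in the direction $w$ is $B_j$:

$$
g_j(y,w)=\max_{y'\in D}\big\{H_j(y')+\langle\nabla H_j(y'),y-y'\rangle+B_j(y')\,w\big\}.\tag{9}
$$

This is a maximum of affine functions with bounded slopes, so it is convex and Lipschitz. By convexity of $H_j$, we have $g_j(y,0)=H_j(y)$ for $y\in D$.

**Construction 3.2.**

*Objective.* Given any strings and weights, let $f_i(x)=-v/\sum_\ell\omega_\ell|S_\ell|$ for all $i$. Then $f(x)=-Pv$, and $\mathcal O_f(\lambda,\cdot)$ adds $\lambda$ to $v$.

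*Constraints.* Take $d_K,g_0,d_K,g_1,\dots,g_r,d_K$, in this order.

*Relaxation.* Use the parameter $1$ for $d_K$ and any common $\nu\in(0,2)$ for the $g_j$. Thus

$$
\mathcal V=(\mathcal P_K\circ\mathcal S^\nu_{g_r})\circ\dots\circ(\mathcal P_K\circ\mathcal S^\nu_{g_0})\circ\mathcal P_K .
$$

Each bracket has the form used in the experiments of [1]: a relaxed subgradient projection followed by an exact projection onto a simple set.

**Lemma 3.3.** *This problem is admissible, with $X=\Delta\times[-1,0]\times\{0\}$ and $X^*=\Delta\times\{0\}\times\{0\}$. If $p<\infty$, it satisfies $(E_p)$. If $\Phi$ is semialgebraic, then the data are semialgebraic for rational $p$, and definable in the real exponential field for $p=\infty$.*

*Proof.* On $K$ we have $g_j=H_j$, which is nonpositive exactly when $v\le0$. This gives the first statement.

Let $p<\infty$ and $\mathcal P_K(x)=(u,v,0)$. Then $d_X(x)\le d_K(x)+[v]_+$, and

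$$
[v]_+^p\le Cg_0(\mathcal P_K(x))\le C\big([g_0(x)]_++L\,d_K(x)\big),
$$

where $L$ is a Lipschitz constant of $g_0$. If $d_X(x)\le1$, then also $d_K(x)^p\le d_K(x)$. This proves $(E_p)$.

Finally, all the data are defined by first-order formulas from $\Phi$ and the functions in the table. In the semialgebraic case we apply the Tarski–Seidenberg theorem [16]. ∎

The real exponential field is o-minimal [17], so for semialgebraic $\Phi$ the example with $p=\infty$ is also tame.

## 4. Convergence analysis

The first lemma computes one feasibility sweep. The second estimates the scalar recursion that governs infeasibility.

**Lemma 4.1.** *Let $\kappa$ be sufficiently small in Construction 3.2. Suppose that $\mathcal P_K(x)=(u,z,0)$. If $z\le0$, then $\mathcal V(x)=(u,z,0)$. If $z>0$, put $\tau=\nu\kappa\chi(z)$. Then, for every choice of subgradients, $\mathcal V(x)=(u^+,v^+,0)$, where*

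$$
u^+=u+\tau\big(W(u)+e\big),\qquad\|e\|\le C\kappa z^\alpha,\tag{10}
$$

$$
2^{-r-1}z\le v^+\le z,\qquad z-v^+\le C\tau/z.\tag{11}
$$

*Proof.* If $z\le0$, every $g_j$ vanishes at $(u,z,0)$, so nothing moves.

Consider now any $y=(u,v)\in D$ with $v>0$. By Lemma 3.1, the maximum in (9) at $(y,0)$ is attained only at $y'=y$. A maximum of affine functions whose coefficients depend continuously on a compact index set is differentiable wherever the maximizer is unique [18, Section VI.4.4]. Hence

$$
\partial g_j(y,0)=\{(\nabla H_j(y),B_j(y))\},
$$

and this vector has squared norm $M_j/(\kappa\mu_j)$. By (7), the operator $\mathcal S_{g_j}^\nu$ changes $(u,v)$ into

$$
u'=u+\nu\kappa\chi(v)\mu_j(u)(a_j-u),\qquad
v'=v-\nu\kappa\mu_j(u)\beta_j\,\frac{\chi(v)}v.\tag{12}
$$

By (8), $\chi(v)\le Cv^{2+\alpha}$. For small $\kappa$ we therefore have $u'\in[u,a_j]\subset\Delta$ and $v/2\le v'\le v$. The next projection onto $K$ only resets $w$ to zero.

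Let $(u_0,v_0)=(u,z)$, and let $(u_{j+1},v_{j+1})$ result from applying (12) to $(u_j,v_j)$. Then $2^{-j}z\le v_j\le z$. Since $\chi$ is increasing,

$$
z-v_j\le C\tau/z,\qquad\|u_j-u\|\le C\tau\le C\kappa z^\alpha.
$$

This proves (11). Using (8) once more,

$$
0\le\chi(z)-\chi(v_j)\le Cz^{1+\alpha}\,\tau/z\le C\kappa z^\alpha\chi(z).
$$

Finally,

$$
u^+-u=\tau\sum_{j=0}^r\frac{\chi(v_j)}{\chi(z)}\,\mu_j(u_j)(a_j-u_j).
$$

The maps $u\mapsto\mu_j(u)(a_j-u)$ are bounded and Lipschitz, so (10) follows from (6). ∎

**Lemma 4.2.** *Let $1<p<\infty$, $q=2p-1$ and $A,\Gamma>0$, and let $\{\lambda_k\}$ be a schedule.*

**(i)** *If $\{z_k\}$ is nonnegative and bounded, and $z_{k+1}\le z_k-Az_k^q+\Gamma\lambda_{k+1}$ for all $k$, then $z_k\le C\zeta_k$.*

**(ii)** *If $z_k\to0$, and for all large $k$ we have $z_k>0$ and $z_{k+1}\ge z_k-Az_k^q+\lambda_{k+1}$, then $z_k\ge c\zeta_k$ for all large $k$.*

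*Proof.* (i) Fix $1\le N\le k+1$ and let $j=k-N+1$. For $j\le i\le k$ put $b_i=z_i-\Gamma(\lambda_{j+1}+\dots+\lambda_i)$. Then $b_{i+1}\le b_i-Az_i^q$.

Suppose that $b_k>0$. Then $0<b_i\le z_i$ for all these $i$, so $b_{i+1}\le b_i-Ab_i^q$. Convexity of $b\mapsto b^{1-q}$ gives $b_{i+1}^{1-q}\ge b_i^{1-q}+(q-1)A$. Since $b_j=z_j$ is bounded, $b_k^{1-q}\ge cN$.

Whatever the sign of $b_k$, we conclude that

$$
z_k\le CN^{-1/(q-1)}+\Gamma(\lambda_{j+1}+\dots+\lambda_k).
$$

Minimizing over $N$ proves (i).

(ii) Choose $k_0$ such that the hypotheses and the bound $Az_i^{q-1}\le1/2$ hold for $i\ge k_0$. For $i>k_0$ we get $z_{i-1}\le2z_i$, and therefore

$$
z_{i-1}+\lambda_i\le z_i+A2^qz_i^q.\tag{13}
$$

Put $\delta=z_k$ and $N=\lfloor\delta^{1-q}/(A4^q)\rfloor$. For large $k$ we have $N\ge1$ and $2\delta<z_{k_0}$. Induction on $i$, using (13), gives

$$
z_{k-i}+\lambda_{k-i+1}+\dots+\lambda_k\le\delta+iA4^q\delta^q\le2\delta
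\qquad\big(0\le i\le\min\{N,k-k_0\}\big).
$$

Since $z_{k_0}>2\delta$, we must have $N<k-k_0$. Taking $i=N$ yields $\zeta_k\le N^{-1/(q-1)}+2\delta\le C\delta$. ∎

We first apply this lemma to obtain an upper bound for all problems with a given error bound.

**Proposition 4.3.** *Suppose that an admissible problem satisfies $(E_p)$ with $1<p<\infty$. For every schedule, $d_X(x^{k+1})\le C\zeta_k$. If $\sum_k\lambda_k\zeta_k<\infty$, or if $\sum_k\lambda_k^{2p/(2p-1)}<\infty$, then $x^k$ converges to a point of $X^*$.*

*Proof.* Put $\delta_k=d_X(x^{k+1/2})$. The iterates are bounded, so (4) and $(E_p)$ give $d_X(x^{k+1})^2\le\delta_k^2-c\delta_k^{2p}$. Taking square roots and using (3),

$$
\delta_{k+1}\le\delta_k-\tfrac c2\delta_k^{2p-1}+\Gamma\lambda_{k+1}.
$$

Lemma 4.2(i) gives $d_X(x^{k+1})\le\delta_k\le C\zeta_k$.

Since $f$ is Lipschitz, $f^*-f(x^k)\le Cd_X(x^k)\le C(\delta_k+\lambda_k)$. For $y\in X^*$, (3) and (4) therefore give

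$$
\|x^{k+1}-y\|^2-\|x^k-y\|^2\le C\lambda_k(\delta_k+\lambda_k)-c\delta_k^{2p}.
$$

The right side is at most $C\lambda_k\zeta_k$. By Young's inequality it is also at most $C\lambda_k^{2p/(2p-1)}$. Under either summability assumption, $\|x^k-y\|$ thus converges for every $y\in X^*$. By Theorem 2.1 we may take $y$ to be a cluster point, and then the limit is zero. ∎

We can now prove the main result.

**Theorem 4.4.** *Let $1<p\le\infty$, let $\Delta\subset\mathbb R^r$ be an $r$-simplex, and let $\Phi:\Delta\to\operatorname{int}\Delta$ be Lipschitz. There are $\kappa_0,C_0>0$, depending only on these data, with the following property. Apply (2) to Construction 3.2 with $0<\kappa\le\kappa_0$, using any $\nu\in(0,2)$, any schedule, any starting point and any subgradients. Write $x^k=(u^k,v^k,w^k)$. Then:*

**(i)** *With $u^0$ replaced by $\mathcal P_\Delta(u^0)$, we have for all $k\ge0$*

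$$
u^{k+1}=u^k+\tau_k\big(\Phi(u^k)-u^k+e_k\big),\tag{14}
$$

*where $\tau_k\ge0$, $\tau_k+\|e_k\|\le C_0\kappa$ and $\tau_k+\|e_k\|\to0$.*

**(ii)** *For all large $k$, $f^*-f(x^{k+1})=P\,d_X(x^{k+1})\ge c\zeta_k$, where $c>0$ may depend on the run.*

**(iii)** *If $\sum_k\lambda_k\zeta_k=\infty$, then $\sum_k\tau_k=\infty$.*

*Proof.* Let $z_k$ be the projection of $v^k+\lambda_k$ onto $[-1,1]$, and put $\tau_k=\nu\kappa\chi(z_k)$. As long as $z_k\le0$, Lemma 4.1 gives $v^{k+1}=z_k$, and (14) holds with $\tau_k=0$ and $e_k=0$. Since $\sum_k\lambda_k=\infty$, some $z_k$ is positive. By (11), all later $v^k$ and $z_k$ are positive too.

Theorem 2.1 gives $v^k\to0$. Hence $z_k\to0$, and $z_k=v^k+\lambda_k$ for large $k$. Statement (i) now follows from (10).

For large $k$ we have $d_X(x^{k+1})=v^{k+1}\ge2^{-r-1}z_k$ and $f^*-f(x^{k+1})=Pv^{k+1}$. To prove (ii), it is enough to show that

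$$
z_k\ge c\zeta_k\qquad\text{for large }k.\tag{15}
$$

If $p<\infty$, then (11) gives $z_{k+1}\ge z_k-Cz_k^{2p-1}+\lambda_{k+1}$, and Lemma 4.2(ii) applies.

If $p=\infty$, then $\chi$ is increasing and convex on $(0,1/2]$. By (11), for large $k$,

$$
\chi(z_{k+1})\ge\chi(v^{k+1})\ge\chi(z_k)-C\,\frac{\chi(z_k)^2}{z_k^3}\ge\chi(z_k)\big(1-C\chi(z_k)^{1/2}\big).
$$

It follows that $\chi(z_{k+1})^{-1/2}\le\chi(z_k)^{-1/2}+C$ for large $k$. Thus $e^{1/(2z_k)}\le Ck$, which gives (15).

For (iii), take $k$ large. We have $z_{k+1}^2-(v^{k+1})^2\ge\lambda_{k+1}z_{k+1}$, while (11) gives $z_k^2-(v^{k+1})^2\le C\tau_k$. Hence

$$
\lambda_{k+1}z_{k+1}\le z_{k+1}^2-z_k^2+C\tau_k.
$$

If $\sum_k\tau_k$ is finite, then so is $\sum_k\lambda_kz_k$. By (15), $\sum_k\lambda_k\zeta_k$ is then finite as well. ∎

**Corollary 4.5** (limit cycle). *Let $1<p\le\infty$ and $0<\varepsilon<1/2$. There is an instance of Construction 3.2 in $\mathbb R^4$ such that, for every $\nu\in(0,2)$, every schedule with $\sum_k\lambda_k\zeta_k=\infty$ and every starting point with $\|u^0\|\ge\varepsilon$, the set of cluster points of $\{x^k\}$ is the circle*

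$$
\{(u,0,0):\|u\|=1\}.
$$

*The problem satisfies $(E_p)$ if $p<\infty$. It is semialgebraic if $p$ is rational, and definable in the real exponential field if $p=\infty$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\Delta$ be a triangle containing the disc $|u|\le2$, and put

$$
\Phi(u)=\frac{(1+\mathrm i)\,u}{\max\{|u|,\varepsilon\}}.
$$

This map is Lipschitz and semialgebraic, and $|\Phi|\le\sqrt2$. The last two assertions follow from Lemma 3.3.

Replacing $u^0$ by $\mathcal P_\Delta(u^0)$ preserves the bound $|u^0|\ge\varepsilon$. Suppose that $u^k=R_ke^{\mathrm i\vartheta_k}$ with $R_k\ge\varepsilon$. Then (14) reads

$$
u^{k+1}=e^{\mathrm i\vartheta_k}\big[R_k+\tau_k(1-R_k+\mathrm i+e^{-\mathrm i\vartheta_k}e_k)\big].
$$

For small $\kappa$, expanding the modulus and the argument gives

$$
R_{k+1}=(1-\tau_k)R_k+\tau_k(1+\sigma_k),\qquad
\vartheta_{k+1}=\vartheta_k+\frac{\tau_k}{R_k}(1+\sigma'_k),
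$$

where $|\sigma_k|,|\sigma_k'|\le\|e_k\|+C\tau_k/\varepsilon$ and $C$ depends only on $\Delta$. By Theorem 4.4(i), we can fix $\kappa$, independently of the run, so that $\tau_k\le1$ and $|\sigma_k|,|\sigma_k'|\le1/2$. Then $R_{k+1}\ge\min\{R_k,1/2\}\ge\varepsilon$, so these formulas hold for all $k$.

Since $\sum_k\tau_k=\infty$ and $\sigma_k\to0$, we get $R_k\to1$. The angles $\vartheta_k$ tend to infinity, and their increments tend to zero. Finally, $v^k\to0$ and $w^k=0$ for $k\ge1$. ∎

**Corollary 4.6** (exact criterion). *Let $1<p<\infty$. A schedule makes the iterates of (2) converge on every admissible problem satisfying $(E_p)$, for all starting points, relaxation parameters and subgradients, if and only if*

$$
\sum_k\lambda_k\zeta_k<\infty.
$$

*For every schedule, the estimate $d_X(x^{k+1})=O(\zeta_k)$ holds on this class and its order is attained.*

*Proof.* Combine Proposition 4.3, Theorem 4.4(ii) and Corollary 4.5. ∎

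**Remark 4.7.** Equation (14) means that the iterates track the flow $\varphi$ of $W$. For $i\ge k$, put $T_i=\tau_k+\dots+\tau_{i-1}$ and $\eta_i=\|u^i-\varphi_{T_i}(u^k)\|$. Then

$$
\eta_{i+1}\le(1+C\tau_i)\eta_i+\tau_i(\|e_i\|+C\tau_i).
$$

Whenever $T_i\le T$, this gives $\eta_i\le Te^{CT}\sup_{j\ge k}(\|e_j\|+C\tau_j)$, which tends to zero as $k\to\infty$. So when $\sum_k\tau_k=\infty$, the interpolated iterates form an asymptotic pseudotrajectory in the sense of [19].

The requirement that $\Phi$ map into $\operatorname{int}\Delta$ is mild. Let $U$ be any Lipschitz vector field on a closed ball $Y\subset\operatorname{int}\Delta$. For small $\sigma>0$, the map $\Phi=\mathcal P_Y+\sigma\,U\circ\mathcal P_Y$ is allowed, and $W=\sigma U$ on $Y$. For example, the Lorenz system on a ball is realized, up to time scale, by a semialgebraic problem in $\mathbb R^5$.

**Remark 4.8.** The string-averaged feasibility operator proposed in [1, Remark 3.1] produces the same drift. If the operators $\mathcal P_K\circ\mathcal S^\nu_{g_j}\circ\mathcal P_K$ are averaged with equal weights, then (12) gives an exact Euler step for $W$, of length $\nu\kappa\chi(z)/(r+1)$.

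## 5. Applications

### 5.1. Monotone and power rules

Call a schedule *regular* if it stays within constant factors of a nonincreasing sequence. The rule in [1] multiplies a sequence of order $k^{-s}$, $0<s\le1$, by a cosine-dependent factor that stays between two positive constants. Its step-sizes therefore form a regular schedule. Proposition 4.3, Theorem 4.4 and Corollary 4.5 hold run by run, and the examples do not depend on the schedule. So they apply to this adaptive rule.

**Corollary 5.1.** *Let $\{\lambda_k\}$ be a regular schedule.*

**(i)** *For $1<p<\infty$, it guarantees convergence on all admissible problems satisfying $(E_p)$ if and only if $\sum_k\lambda_k^{2p/(2p-1)}<\infty$.*

**(ii)** *It guarantees convergence on all admissible semialgebraic problems if and only if $\sum_k\lambda_k^{1+\eta}<\infty$ for every $\eta>0$.*

**(iii)** *If $\lambda_k\ge c/k$ for large $k$, then the limit cycle of Corollary 4.5 occurs on the example with $p=\infty$.*

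*Proof.* Sufficiency in (i) is part of Proposition 4.3. For necessity, let $q=2p-1$. Regularity gives $\lambda_{k-N+1}+\dots+\lambda_k\ge cN\lambda_k$. For every $N$ we have $\max\{N^{-1/(q-1)},N\lambda_k\}\ge\lambda_k^{1/q}$. Hence $\lambda_k\zeta_k\ge c\lambda_k^{2p/(2p-1)}$, and Corollary 4.5 applies.

For (ii), every admissible semialgebraic problem satisfies some $(E_p)$. Conversely, the example is semialgebraic for every integer $p\ge2$, and $2p/(2p-1)\to1$.

Statement (iii) follows from $\sum_k1/(k\log k)=\infty$. ∎

For $\lambda_k$ of order $k^{-s}$ with $0<s\le1$, the conclusions are as follows.

| Class of admissible problems | Convergence of $x^k$ is guaranteed |
|---|---|
| satisfying $(E_p)$, $1<p<\infty$ | exactly when $s>1-\frac1{2p}$ |
| semialgebraic | exactly when $s=1$ |
| definable in the real exponential field | for no $s$ |

In particular, the semialgebraic example with $p=2$ has a limit cycle for all $s\le3/4$. This range includes the value $s=0.51$ chosen in [1].

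### 5.2. Arbitrary prescribed rules

If the problem may depend on the schedule and need not be tame, every schedule fails. Orthogonal projections are enough for this.

**Proposition 5.2.** *For every schedule fixed in advance, there is an admissible problem in $\mathbb R^3$ with the following properties. Its objective is linear, $\mathcal V$ is a product of two orthogonal projections, and $X^*$ is a nondegenerate segment. From every starting point, every point of $X^*$ is a cluster point of $\{x^k\}$.*

*Proof.* Use the objective of Construction 3.2 with $r=1$, and let $K=[-1,1]^2\times\{0\}$. For numbers $1=\epsilon_1\ge\epsilon_2\ge\dots>0$, to be chosen inductively, put

$$
Y_j=\big\{(u,v,w):\ w\ge0,\ \ w\ge\epsilon_i\big(v-4^{-i}(2+(-1)^iu)\big)\text{ for }1\le i\le j\big\},\qquad Y=\bigcap_jY_j .
$$

Our problem has the constraints $d_Y,d_K$, with $\mathcal V=\mathcal P_K\circ\mathcal P_Y$. Its feasible set is $[-1,1]\times[-1,0]\times\{0\}$, so $X^*=[-1,1]\times\{0\}\times\{0\}$.

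Suppose that $\epsilon_1,\dots,\epsilon_j$ have been chosen, and let $x_j^k$ denote the iterates with $Y_j$ in place of $Y$. The set $Y_j\cap K$ is the part of $K$ where $v\le4^{-j}(2+(-1)^ju)$. The corresponding problem has a unique solution, with $u=(-1)^j$. By Theorem 2.1, $x_j^k$ converges to it. The maps $x^0\mapsto x_j^k$ are nonexpansive, so the convergence is uniform for $\|x^0\|\le j$. Choose $k_j\ge j$ such that, for all these starting points, the first coordinate of $x_j^{k_j}$ is within $1/j$ of $(-1)^j$.

For any $x$, the point $\bar x=\mathcal P_{Y_j}(x)$ has $\|\bar x\|\le\|x\|$, because $0\in Y\subset Y_j$. Increasing its last coordinate by $2\epsilon_{j+1}\|x\|$ gives a point of $Y$, whatever the later choices are. Therefore

$$
\|\mathcal P_Y(x)-\bar x\|^2\le d_Y(x)^2-d_{Y_j}(x)^2\le4\epsilon_{j+1}\|x\|^2 .
$$

If $\|x^0\|\le j$, all points in the first $k_j$ iterations have norm at most $R=j+\sum_{k<k_j}\lambda_k$. By nonexpansiveness,

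$$
\|x^{k_j}-x_j^{k_j}\|\le2k_jR\sqrt{\epsilon_{j+1}}.
$$

Choose $\epsilon_{j+1}\le\epsilon_j$ so that this is at most $1/j$.

For every starting point, $|u^{k_j}-(-1)^j|\le2/j$ for all large $j$. By Theorem 2.1, $d_{X^*}(x^k)\to0$, so both ends of $X^*$ are cluster points. By (4), $\|\mathcal V(x)-x\|\le2d_X(x)$, and hence $\|x^{k+1}-x^k\|\to0$. Every intermediate point is therefore a cluster point too. ∎

### 5.3. The tomographic model

The reconstruction model of [1] is not affected by these examples. Its feasible set is $X=\{x\ge0: TV(x)\le T\}$ with $T>0$, where $TV$ is a norm because of the zero boundary conditions. If $x_+$ is the positive part of $x$, then $Tx_+/\max\{T,TV(x_+)\}$ is feasible. Hence

$$
d_X(x)\le\|x-x_+\|+\frac{\|x_+\|}{T}\,[TV(x_+)-T]_+ .
$$

Since $TV$ is Lipschitz, this gives $(E_1)$, and hence $(E_p)$ for every $p>1$. Take $1<p<50/49$ in Proposition 4.3. It follows that, with $s=0.51$, the whole sequence of reconstructed images converges to one solution.

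## 6. Final comments

Under the hypotheses of [1], the conclusion $d_{X^*}(x^k)\to0$ cannot be strengthened to convergence of the iterates. This remains so with square-summable step-sizes, semialgebraic data and a linear objective. Under a Hölder error bound of exponent less than one, Corollary 4.6 gives the exact additional condition on the step-sizes.

The freedom in Theorem 4.4 comes from the subgradient projections. With linear components and orthogonal projections, each iteration is nonexpansive, so two runs with the same step-sizes never move apart. A repelling equilibrium, such as the centre of our circle, is then impossible.

Our construction uses several functional constraints, with an unrelaxed projection onto a polytope between them. We have not determined whether a semialgebraic example with square-summable step-sizes exists with a single constraint, or in dimension three.
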